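# Hölder metric regularity and Hölder tilt-stability of prox-regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that, at a minimizer of a convex function $f$, metric regularity of order $p$ of $\partial f$ is equivalent to strong metric regularity, to tilt-stability and to stable growth of the matching orders. We study these equivalences at a local minimizer of a prox-regular, subdifferentially continuous function. On $\mathbb R^n$ we prove them for $f=h+\varphi\circ G$, where $\varphi$ is definable, $h$ and the submersion $G$ are of class $C^{m+1}$, $m\ge2$ and $mp>1-1/n$. The minimizer is not assumed to be isolated. In particular, they hold for all $C^\infty$ functions and all $p>0$. In the plane the smoothness bound $m>1/(2p)$ is optimal up to an additive constant: we give $C^{m+1}$ counterexamples whenever $1\le m<1/(2p)-3/2$. For $p>1/2$ no composite structure is needed if the space is the plane, or if the minimizer is an isolated critical point in an arbitrary Banach space.

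*MSC:* 49J52, 49J53, 90C31

*Keywords:* Hölder metric regularity, Hölder tilt-stability, prox-regularity, o-minimal structure, open mapping

## 1. Introduction

Let $X$ be a Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $\bar x\in\operatorname{dom}f$ be a local minimizer of $f$. Open and closed balls are written $B(x,r)$ and $B[x,r]$. For $v\in X^*$, put $f_v:=f-v$ and let $A_r(v)$ be the set of minimizers of $f_v$ on $B[\bar x,r]$.

Zheng and Ng [16,17] gave a Hölder version of the tilt-stability of Poliquin and Rockafellar [14]. The point $\bar x$ is a *tilt-stable $p$-order minimizer* if some $A_r$ has a selection $M$ near $0$ with $M(0)=\bar x$ and
$$\|M(v)-M(w)\|\le L\|v-w\|^p. \tag{1.1}$$
It is a *stable $s$-order sharp minimizer* if, instead of (1.1), there is $\kappa>0$ such that for all small $v$
$$\kappa\|x-M(v)\|^s\le f_v(x)-\inf_{B[\bar x,r]}f_v\qquad\forall x\in B(\bar x,r). \tag{1.2}$$
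The *weak* versions assume $\bar x\in A_r(0)$ and use no selection. They replace (1.1) by $A_r(v)\cap V\subset A_r(w)+B[0,L\|v-w\|^p]$ for a neighborhood $V$ of $\bar x$, and they replace $\|x-M(v)\|$ in (1.2) by $d(x,A_r(v))$.

By the main theorem of [17], these four notions coincide when $s=(1+p)/p$. For convex $f$ they are also equivalent to $p$-order metric regularity of $\partial f$, and a zigzag function in [17] shows that this can fail without convexity. Zheng and Zhu [18] treated more general moduli, with *strong* metric regularity as the sufficient condition for stability. We ask when metric regularity alone suffices, and work in the following class.

**Definition 1.1.** Let $q>1$. We call $f$ *$q$-order prox-regular* at $\bar x$ if there are $r,\delta,\rho>0$ such that
$$f(x)\ge f(y)+\langle w,x-y\rangle-\rho\|x-y\|^q \tag{1.3}$$
for all $x,y\in B(\bar x,r)$ and $w\in\partial f(y)\cap B(0,\delta)$.

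For $q=2$ this means that $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$ in the sense of [13].

Much is known when $q=2$, $p=1$ and $X=\mathbb R^n$. Tilt-stability is then equivalent to strong metric regularity of the limiting subdifferential [6]. Drusvyatskiy, Mordukhovich and Nghia [7, Conjecture 4.7] conjectured that metric regularity is enough. Ouyang and Milzarek [12] proved this for definable $f$, even under a condition weaker than local minimality. Ma and Sun [11] proved that metric and strong regularity coincide for generalized equations over $C^2$-cone reducible convex sets.

These results concern $p=1$, where smooth data can be linearized. Hölder regularity does not survive small perturbations, as $x^3-\varepsilon x$ shows. It turns out that for $p<1$ the answer depends on the number of derivatives of the data.

**Definition 1.2.** A function $f$ on $\mathbb R^n$ is *$C^k$-tame* at $\bar x$ if $f=h+\varphi\circ G$ near $\bar x$, where $h$ and $G$ are of class $C^k$, $\nabla G(\bar x)$ is surjective, and the extended-real-valued function $\varphi$ is definable in an o-minimal expansion of the real field.

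This covers all $C^k$ functions and all semialgebraic functions. It also covers nonlinear programs with $C^k$ data and linearly independent active constraint gradients.

Our main result, Theorem 5.1, extends the equivalences of [17] to 2-order prox-regular, $C^{m+1}$-tame functions with
$$m\ge2\quad\text{and}\quad mp>1-\frac1n. \tag{1.4}$$
The main step is to show that Hölder metric regularity then forces $\bar x$ to be an isolated critical point. For each finite $m$ this is false when $p$ is small, as is seen from the function $|t|^k(2+e^u\cos(1/t))$. Thus the Hölder analogue of the conjecture in [7] fails already in the plane. The conjecture itself, for general prox-regular functions with $n\ge3$ and $p=1$, is not decided here.

Section 2 collects notation and tools. Section 3 gives a criterion for strong regularity at an isolated critical point in a Banach space. Section 4 proves isolation and verifies the criterion in finite dimensions. Section 5 contains the main theorem and the counterexamples.

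## 2. Preliminaries

Throughout, $\partial f$ is the Clarke–Rockafellar subdifferential, as in [17]. On $\mathbb R^n$ it may equally be read as the limiting subdifferential. The proofs use two properties common to both:

- $\partial f$ contains the Fréchet subdifferential $\hat\partial f$.
- If $x$ locally minimizes $f_v+\varepsilon\|\cdot-x\|$, then $d(v,\partial f(x))\le\varepsilon$.

The mapping $\partial f$ is *$p$-order metrically regular* at $\bar x$ for $0$ if, for some $\tau>0$,
$$d(x,(\partial f)^{-1}(v))\le\tau\,d(v,\partial f(x))^p\quad\text{for all }(x,v)\text{ near }(\bar x,0). \tag{2.1}$$
It is *strongly* so if, in addition, $(\partial f)^{-1}(v)$ has exactly one point in a fixed ball about $\bar x$ for every small $v$. We call $\bar x$ an *isolated critical point* if it is isolated in $(\partial f)^{-1}(0)$.

In all proofs we normalize $\bar x=0$ and $f(0)=0$. We take $r,\delta\le1/2$ so small that (1.3) holds and $f\ge0$ on $B[0,r]$. For $\|w\|<\delta$ put
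$$S(w):=(\partial f)^{-1}(w)\cap B(0,r),\qquad \Gamma:=\{(y,w):\|w\|<\delta,\ y\in S(w)\}.$$

**Lemma 2.1.** *Let $f$ be $q$-order prox-regular at its local minimizer $0$.*

(a) *The set $\Gamma$ is closed in $B(0,r)\times B(0,\delta)$ and agrees there with $\operatorname{gph}\hat\partial f$. For $(y,w),(y',w')\in\Gamma$,*
$$|f(y')-f(y)-\langle w,y'-y\rangle|\le\|w'-w\|\,\|y'-y\|+\rho\|y'-y\|^q. \tag{2.2}$$

(b) *If (2.1) holds and $r,\delta$ are small, there is $\kappa>0$ such that for all $(y,w)\in\Gamma$ and $v\in B(0,\delta)$*
$$\exists\,y'\in(\partial f)^{-1}(v):\quad\|y'-y\|\le\kappa\|v-w\|^p. \tag{2.3}$$

(c) *Suppose also that $0$ is an isolated critical point. If first $r$ and then $\delta$ are taken small enough, then $y'\in S(v)$ in (2.3), and*
$$\emptyset\ne S(w)\subset B[0,\kappa\|w\|^p]\subset B(0,r/2)\qquad\forall w\in B(0,\delta). \tag{2.4}$$

**Proof.** Inequality (1.3) passes to limits of $(y,w)$ by lower semicontinuity, and it implies $w\in\hat\partial f(y)$. Applying it at both pairs gives (2.2). Part (b) is (2.1) with $\kappa=2\tau$.

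For (c), let $0$ be the only critical point in $B(0,2r)$ and let $\kappa(2\delta)^p<r/2$. Using (2.3) with $v=0$, and then with $(y,w)=(0,0)$, gives (2.4). It follows that $\|y'\|<r$ in (2.3). ∎

Since $\delta\le1/2$, property (2.3) remains true when $p$ is decreased.

We use the following facts about definable sets; see [5].

- The domain of a definable mapping is a finite disjoint union of definable $C^2$ manifolds, on each of which the mapping is $C^2$.
- If $A\ne\emptyset$ is definable, then $\dim(\operatorname{cl}A\setminus A)<\dim A$. The points over which a projection of $A$ has an infinite fiber form a definable set of dimension less than $\dim A$.
- The members of a definable family have a uniformly bounded number of connected components.

For the area and coarea formulas and Sard's theorem we refer to [8].

**Lemma 2.2.** *Let $P$ be a definable Lipschitz mapping on an open ball $U\subset\mathbb R^n$, $n\ge2$. Then $U$ is the disjoint union of an open set $U_0$ on which $P$ is $C^2$, a $C^2$ hypersurface $H$, and a definable set $\Sigma$ with $\dim\Sigma\le n-2$. Near each point of $H$, both sides of $H$ lie in $U_0$, and on each side $P$ is $C^1$ up to $H$.*

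**Proof.** Let $U_0$ be the union of the open pieces of a $C^2$ partition for $P$. Outside a closed definable set of dimension at most $n-2$, the set $U\setminus U_0$ is a $C^2$ hypersurface.

The graph of $\nabla P|_{U_0}$ has dimension $n$, so its frontier has dimension at most $n-1$. Hence $\nabla P$ has only finitely many cluster values at each point of $U\setminus U_0$ outside a second closed definable set of dimension at most $n-2$. Let $\Sigma$ consist of the points of $U\setminus U_0$ in these two exceptional sets, and let $H$ be the rest of $U\setminus U_0$.

Since $\nabla P$ is bounded, its cluster set at a point of $H$ from one side is nonempty and connected. It is therefore a singleton, and $\nabla P$ extends continuously from that side. ∎

## 3. Strong Hölder regularity at an isolated critical point

In this section $f$ satisfies all the hypotheses of Lemma 2.1, and $r,\delta$ are as in part (c). Define
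$$\mu(w):=\inf\{\langle w,y\rangle-f(y):y\in S(w)\},\qquad\|w\|<\delta.$$
This is finite, by (1.3) with $x=0$.

The next theorem is in the spirit of Ball's convexity criterion [1], but does not assume local injectivity. Its last step is Kenderov's monotonicity argument [10].

**Theorem 3.1.** *Suppose in addition that for every $\varepsilon>0$ there is $\eta>0$ such that*
$$\mu(v)\le\langle v,y\rangle-f(y)+\varepsilon\|v-w\| \tag{3.1}$$
*whenever $(y,w)\in\Gamma$, $\|v\|<\delta$ and $\|v-w\|\le\eta$. Then $\partial f$ is $p$-order strongly metrically regular at $0$ for $0$.*

**Proof.** Taking the infimum over $y\in S(w)$ in (3.1) shows that $\mu$ is continuous.

*Step 1: $\mu\ge0$.* Fix a unit vector $e\in X^*$ and put $\psi(t):=\mu(te)/t$ for $0<t<\delta$. Since $\mu(0)=0$, inequality (3.1) with $v=0$ gives $f(y)\le\varepsilon t$ for $y\in S(te)$ and $t\le\eta$. With (2.4), this yields $\liminf_{t\downarrow0}\psi(t)\ge0$.

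Let $0<s<t$ with $t-s\le\eta$, and let $y\in S(te)$. By (3.1) and $f(y)\ge0$,
$$\psi(s)\le\langle e,y\rangle-\frac{f(y)}s+\varepsilon\frac{t-s}s\le\langle e,y\rangle-\frac{f(y)}t+\varepsilon\frac{t-s}s.$$
Hence $\psi(s)\le\psi(t)+\varepsilon(t-s)/s$. Subdividing $[s,t]$ removes the restriction $t-s\le\eta$. Letting $\varepsilon\downarrow0$, we see that $\psi$ is nondecreasing, so $\psi\ge0$.

*Step 2: small subgradients support $f$ on a fixed ball.* Put $\theta:=1-1/q$ and choose $r_1\in(0,r)$ with
$$K:=4(\delta r_1)^\theta/\delta<\theta\rho^{-1/q}.$$
Fix $x\in B(0,r_1)\cap\operatorname{dom}f$ and let
$$g(w):=\langle w,x\rangle-f(x)-\mu(w)=\sup_{y\in S(w)}\big(f(y)+\langle w,x-y\rangle-f(x)\big).$$
Step 1 gives $g\le\delta r_1$. We claim that $g\le0$ on $B(0,\delta/4)$.

Suppose not, and apply Ekeland's principle to $-(\max\{g,0\})^\theta$ on $B[0,\delta/2]$. It gives $w\in B(0,\delta/2)$ with $a:=g(w)>0$ and
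$$g(v)^\theta\le a^\theta+K\|v-w\|\quad\text{for all }v\text{ near }w. \tag{3.2}$$
Choose $y_j\in S(w)$ with $0<a_j:=f(y_j)+\langle w,x-y_j\rangle-f(x)\to a$. By (1.3), $\|x-y_j\|\ge(a_j/\rho)^{1/q}$. Let $e_j$ be a unit functional with $\langle e_j,x-y_j\rangle=\|x-y_j\|$. For small $t>0$, independently of $j$, (3.1) gives
$$g(w+te_j)\ge a_j+t(a_j/\rho)^{1/q}-\varepsilon t.$$
Insert this in (3.2) and let $j\to\infty$, then $t\downarrow0$, then $\varepsilon\downarrow0$. We obtain
$$K\ge\theta a^{\theta-1}(a/\rho)^{1/q}=\theta\rho^{-1/q},$$
contrary to the choice of $r_1$. This proves the claim.

*Step 3: uniqueness.* For small $w$ we have $S(w)\subset B(0,r_1)$, so $S$ is monotone near $0$ by Step 2. Let $y,y'\in S(w)$ and $e\in X^*$. By (2.3) there are $y_t\in S(w+te)$ with $y_t\to y$ as $t\downarrow0$. Monotonicity gives $\langle e,y_t-y'\rangle\ge0$, hence $\langle e,y-y'\rangle\ge0$. As $e$ is arbitrary, $y=y'$. ∎

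**Corollary 3.1.** *Under the standing hypotheses of this section, if $pq>1$, then $\partial f$ is $p$-order strongly metrically regular at $0$ for $0$.*

**Proof.** Take $y'$ from (2.3). By (1.3),
$$\mu(v)\le\langle v,y'\rangle-f(y')\le\langle v,y\rangle-f(y)+\kappa\|v-w\|^{1+p}+\rho\kappa^q\|v-w\|^{pq}.$$
Thus (3.1) holds. ∎

## 4. Isolation of critical points in finite dimensions

We first turn $\partial f$ into a single-valued mapping, using the Minty parametrization as in [13].

**Lemma 4.1.** *Let $f$ be 2-order prox-regular and $C^{m+1}$-tame at its local minimizer $0\in\mathbb R^n$, where $m\ge2$. Let (2.3) hold with $p\le1$. Then there exist*

- *numbers $R,c\in(0,1)$ and a definable Lipschitz mapping $P:B(0,2R)\to\mathbb R^{2n}$;*
- *$C^m$ mappings $Y,\Phi$ into $\mathbb R^n$, with bounded derivatives up to order $m$, on an open convex set containing the range of $P$,*

*with the following properties. The mapping $(Y,\Phi)\circ P$ is a bi-Lipschitz homeomorphism onto a relatively open subset of $\operatorname{gph}\partial f$, it sends $0$ to $(0,0)$, and $F:=\Phi\circ P$ satisfies*
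$$B(F(z),ct^{1/p})\subset F(B(z,t))\qquad\forall z\in B(0,R),\ 0<t\le R. \tag{4.1}$$

**Proof.** By adding linear components to $G$, on which $\varphi$ does not depend, we may assume that $G$ is a local diffeomorphism. Then
$$T(y,w):=\big(G(y),\ \nabla G(y)^{-\top}(w-\nabla h(y))\big)$$
is a local $C^m$ diffeomorphism carrying $\operatorname{gph}\hat\partial f$ onto $\operatorname{gph}\hat\partial\varphi$. Put $(Y,\Phi):=T^{-1}$ and $(\bar\xi,\bar v):=T(0,0)$. For small $s>0$, let $\Lambda$ be the part of $\operatorname{gph}\hat\partial\varphi$ in $B(\bar\xi,s)\times B(\bar v,s)$. This set is definable. By (1.3) and Taylor's formula for $h$ and $G$, there is $\rho'>0$ with
$$\varphi(\xi')\ge\varphi(\xi)+\langle v,\xi'-\xi\rangle-\rho'\|\xi'-\xi\|^2\qquad\forall(\xi,v)\in\Lambda,\ \xi'\in B[\bar\xi,s].$$

Let $\alpha:=1/(4\rho')$ and $z(\xi,v):=\xi-\bar\xi+\alpha(v-\bar v)$. Adding the last inequality at two points of $\Lambda$ gives $\langle\Delta z,\Delta\xi\rangle\ge\|\Delta\xi\|^2/2$ for the increments between them. Hence $z(\cdot,\cdot)$ is bi-Lipschitz on $\Lambda$.

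Its range contains every small $z$. Indeed, let $\xi$ minimize $\varphi(\xi)-\langle\bar v,\xi\rangle+\|\xi-\bar\xi-z\|^2/(2\alpha)$ on $B[\bar\xi,s]$. Comparison with $\bar\xi$ gives $\|\xi-\bar\xi\|\le4\|z\|$. By Fermat's rule, $(\xi,\bar v+(z-\xi+\bar\xi)/\alpha)\in\Lambda$.

Let $P$ be the inverse of $z(\cdot,\cdot)$ on a small ball $B(0,2R)$. If $\|z\|\le R$ and $v$ is close to $F(z)$, then (2.3) and Lemma 2.1(a) give $z'$ with $F(z')=v$ and
$$\|z'-z\|\le C\big(\|v-F(z)\|^p+\|v-F(z)\|\big),$$
uniformly in $z$. This yields (4.1) for small $c$. ∎

In the next two lemmas and in Theorem 4.1, $n\ge2$ and $F=\Phi\circ P$ is any mapping with $F(0)=0$ that satisfies (4.1), where $P$ and $\Phi$ have the regularity stated in Lemma 4.1. In particular, $F$ is open on $B(0,R)$. The letter $C$ denotes constants that depend only on these data.

**Lemma 4.2.** *Fix $e\ne0$. For almost every $w$, the set $Z:=B(0,R)\cap F^{-1}(w+\mathbb Re)$ is a piecewise $C^1$ one-dimensional manifold without boundary. Moreover, $F$ maps each component of $Z$ homeomorphically onto an open interval of $w+\mathbb Re$.*

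**Proof.** Let $\Pi$ be the orthogonal projection onto $e^\perp$, and take $U_0,H,\Sigma$ from Lemma 2.2. The set $\Pi F(\Sigma)$ is null in $e^\perp$, because $F$ is Lipschitz. By Sard's theorem, almost every $b\in e^\perp$ is a regular value of the $C^2$ mapping $\Pi F|_{U_0}$ and of the equidimensional $C^1$ mapping $\Pi F|_H$. Let $\Pi w$ be such a value outside $\Pi F(\Sigma)$.

Then $Z\cap U_0$ is a $C^2$ curve. At a point of $Z\cap H$, the derivative of $\Pi F$ along $H$ is invertible. The implicit function theorem, applied to a $C^1$ extension from each side, shows that $Z$ locally consists of exactly one $C^1$ arc on each side. So $Z$ is a manifold.

Finally, $F:Z\to w+\mathbb Re$ is open, so it has no local extrema. Thus no component is a circle, and $F$ is strictly monotone on each component. ∎

This lemma controls how the number of preimages changes. For $t,d>0$ with $t+d<R$, put
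$$\chi(z):=\min\Big\{1,\max\Big\{0,\frac{t+d-\|z\|}d\Big\}\Big\},\qquad N(w):=\sum_{F(z)=w}\chi(z).$$
Only finitely many components of $Z$ meet $B[0,t+d]$, each in a compact set. The contribution of one component to $N$ is therefore a continuous function on the whole line $w+\mathbb Re$. Its variation is at most $1/d$ times the length traversed in the shell $A:=\{t\le\|z\|\le t+d\}$. Hence, for each $e\ne0$ and almost every $w$,
$$|N(w+e)-N(w)|\le d^{-1}\,\mathcal H^1\big(A\cap F^{-1}([w,w+e])\big). \tag{4.2}$$

To estimate these lengths we use Yomdin's method of approximating by Taylor polynomials on small cubes (cf. [15]). Let $J$ be the sum of the absolute values of the minors of order $n-1$ of $\nabla F$.

**Lemma 4.3.** *For every coordinate cube $Q\subset B(0,2R)$ of side $\sigma\le1$,*
$$\int_{Q\cap\{\|F\|\le\sigma^m\}}J\le C\sigma^{1+m(n-1)}.$$

**Proof.** Let $z_Q$ be the center of $Q$, let $\Theta$ be the Taylor polynomial of $\Phi$ of degree $m-1$ at $P(z_Q)$, and put $F_0:=\Theta\circ P$. On $Q$ we have $\|F-F_0\|\le C\sigma^m$ and, almost everywhere, $\|\nabla F-\nabla F_0\|\le C\sigma^{m-1}$.

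Consider a minor $D$ of order $j\ge1$ of $\nabla F_0$. After the other $n-j$ variables are frozen, $D$ is the Jacobian of a Lipschitz mapping from a $j$-dimensional cube into $\mathbb R^j$. These mappings form a definable family, whose parameters are the cube, the frozen variables and the coefficients of $\Theta$. Their finite fibers therefore have uniformly bounded cardinality. By the area formula almost every fiber is finite. The area formula and Fubini's theorem now give
$$\int_{Q\cap\{\|F_0\|\le C\sigma^m\}}|D|\le C\sigma^{n-j}\sigma^{mj}.$$
This also holds for $j=0$ with $D=1$.

A minor of order $n-1$ of $\nabla F$ is a sum of products of such a $D$ with $n-1-j$ entries of $\nabla F-\nabla F_0$. The integral of each product is at most
$$C\sigma^{n-j+mj+(m-1)(n-1-j)}=C\sigma^{1+m(n-1)}.\qquad∎$$

Continuous definable open mappings between spaces of equal dimension have finite fibers [4], a fact used in [12]. Smooth open mappings can collapse a curve to a point. The next theorem excludes this when the smoothness is large compared with the Hölder rate.

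**Theorem 4.1.** *If $mp>1-1/n$, then $F$ has finitely many zeros in $B(0,R/4)$.*

**Proof.** If $p>1/m$, replace $p$ by $1/m$. This preserves (4.1) and the hypothesis. Put $\gamma:=np-(n-1)/m>0$ and $B_\lambda:=B(0,\lambda)$, and define
$$\nu(\lambda,t):=\frac1{|B_\lambda|}\int_{B_\lambda}\#\big(F^{-1}(w)\cap B(0,t)\big)\,dw.$$
This is finite by the area formula. For small $\lambda>0$ let
$$d:=\lambda^{\gamma/2},\qquad\tau:=(2\lambda/c)^p,\qquad\sigma:=\lambda^{1/m}\le\tau.$$
We claim that
$$\nu(\lambda/2,t)\le(1+C\lambda^{\gamma/2})\,\nu(\lambda,t+d+\tau)\qquad\text{if }t+d+\tau\le R/2. \tag{4.3}$$

Let $E:=B[0,t+d]\cap F^{-1}(B_\lambda)$. For each $e\ne0$, the coarea formula for $\Pi F$ gives
$$\int_{B_{\lambda/2}}\mathcal H^1\big(E\cap F^{-1}(w+\mathbb Re)\big)\,dw\le C\lambda\int_EJ.$$
Average (4.2) over the pairs $w\in B_{\lambda/2}$, $w+e\in B_\lambda$. The segments involved lie in $B_\lambda$, and $\|e\|<2\lambda$. Since $\chi=1$ on $B(0,t)$ and $\chi=0$ outside $B(0,t+d)$, we obtain
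$$\nu(\lambda/2,t)\le\nu(\lambda,t+d)+Cd^{-1}\lambda^{1-n}\int_EJ. \tag{4.4}$$

Let $z_1,\dots,z_K$ be a maximal $2\tau$-separated subset of $E$. The balls $B(z_i,\tau)$ are disjoint, and by (4.1) the image of each contains $B_\lambda$. Hence
$$K\le\nu(\lambda,t+d+\tau).$$
The balls $B(z_i,2\tau)$ cover $E$, so $E$ is covered by at most $CK(\tau/\sigma)^n$ cubes of side $\sigma$. By Lemma 4.3,
$$\lambda^{1-n}\int_EJ\le CK\tau^n\sigma^{1-n}\le C\lambda^\gamma\,\nu(\lambda,t+d+\tau).$$
Together with (4.4), this proves (4.3).

Now let $\lambda_j:=2^{-j}\lambda_0$, with corresponding numbers $d_j,\tau_j$. Take $\lambda_0$ so small that $\sum_j(d_j+\tau_j)<R/4$. Iterating (4.3) gives
$$\sup_j\nu(\lambda_j,R/4)\le\nu(\lambda_0,R/2)\prod_j(1+C\lambda_j^{\gamma/2})<\infty.$$
If $F$ has $l$ distinct zeros in $B(0,R/4)$, openness gives $\nu(\lambda,R/4)\ge l$ for all small $\lambda$. So the number of zeros is finite. ∎

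Next we verify (3.1) with no restriction on $p$. The first paragraph of the proof is a variant of Church's results on smooth open mappings [3].

**Proposition 4.1.** *Let $f$ be 2-order prox-regular and $C^3$-tame at a local minimizer $\bar x\in\mathbb R^n$ that is an isolated critical point. If $\partial f$ is $p$-order metrically regular at $\bar x$ for $0$, then it is strongly so.*

**Proof.** Apply Lemma 4.1 with $m=2$ and exponent $\min\{p,1\}$. If $n=1$, the open mapping $F$ is strictly monotone and we are done. Let $n\ge2$. Choose $t<R/2$ such that $0$ is the only zero of $F$ in $B[0,2t]$, and put
$$\delta_1:=\min\{\|F(z)\|:t\le\|z\|\le2t\}>0.$$
With $d=t$ we have $N(w)=\#(F^{-1}(w)\cap B(0,t))$ on $B(0,\delta_1)$, and the right side of (4.2) vanishes there. So $N$ is almost everywhere equal to a finite constant $N_0$ on this ball. By openness $N$ is lower semicontinuous, hence $N\le N_0$ everywhere on $B(0,\delta_1)$.

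Decrease $r$ and $\delta$ so that Lemma 2.1(c) applies, $\delta<\delta_1$, and $\Gamma$ lies in the image of $B(0,t)$ under $(Y,\Phi)\circ P$. Let $0<\varepsilon<r/2$. There is $\eta>0$ such that every continuum $L\subset B[0,t]$ with $F(L)\subset B[0,\delta]$ satisfies
$$\operatorname{diam}F(L)\le\eta\ \Longrightarrow\ \operatorname{diam}Y(P(L))\le\varepsilon. \tag{4.5}$$
Otherwise a Hausdorff limit of such continua would be a nondegenerate continuum in a finite fiber.

Let $(y,w)\in\Gamma$, $\|v\|<\delta$ and $0<\|v-w\|\le\eta$. Suppose first that Lemma 4.2 applies to the line through $w$ and $v$. Start at the point representing $(y,w)$ and follow its component of $Z$ so that $F$ moves toward $v$. The arc stays in $B(0,t)$ while $F$ lies in $[w,v]$. Since the component is closed in $B(0,R)$, the value $v$ is reached.

This gives a Lipschitz curve $(y(s),w(s))$, $0\le s\le1$, in $\operatorname{gph}\partial f$, with $w(s)$ moving monotonically from $w$ to $v$. By (4.5), $\|y(s)-y\|\le\varepsilon$, so the curve lies in $\Gamma$. By (2.2), $f(y(s))$ is Lipschitz with derivative $\langle w(s),\dot y(s)\rangle$ almost everywhere. Therefore
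$$\langle v,y(1)-y\rangle-f(y(1))+f(y)=\int_0^1\langle\dot w(s),y(s)-y\rangle\,ds\le\varepsilon\|v-w\|. \tag{4.6}$$

For an arbitrary line, choose $b_j\to0$ such that Lemma 4.2 applies to its translates by $b_j$. By (2.3), choose $y_j\in S(w+b_j)$ with $y_j\to y$. The corresponding endpoints have a subsequence converging to a point of $S(v)$, by (2.4) and Lemma 2.1(a). By (2.2), the inequality between the outer terms of (4.6) passes to the limit. Thus (3.1) holds, and Theorem 3.1 applies. ∎

In the plane, isolation can also be proved without tameness when $p>1/2$. The idea of combining lifted rays with planar topology is taken from the theory of quotient mappings ([2, Proposition 4.3] and [9]).

**Proposition 4.2.** *Let $f$ be 2-order prox-regular at a local minimizer $\bar x\in\mathbb R^2$. If $\partial f$ is $p$-order metrically regular at $\bar x$ for $0$ with $p>1/2$, then $\bar x$ is an isolated critical point.*

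**Proof.** We may assume $p\le1$. Put $\alpha:=1/(4\rho)$. As in Lemma 4.1, the rule $y+\alpha w\mapsto w$, for $(y,w)\in\Gamma$, defines a Lipschitz mapping. Extend it to an $L$-Lipschitz mapping $F:\mathbb R^2\to\mathbb R^2$.

Choose $c\in(0,1)$ with $L(\kappa c^p+\alpha c)\le1/2$. For $t_0\in(0,\delta)$ define $t_{i+1}:=t_i-ct_i^{1/p}$. Then $t_i\downarrow0$ and
$$\sum_it_i\le c^{-1}\int_0^{t_0}s^{1-1/p}\,ds<\infty.$$
Fix $t_0$ so small that $\kappa t_0^p+\kappa c^p\sum_it_i<r/4$.

Let $a\in S(0)\cap B(0,r/2)$ and let $e$ be a unit vector. Starting at $(a,0)$, apply (2.3) successively to $t_je,t_{j-1}e,\dots,t_0e$. All points obtained lie in $B(0,3r/4)$. A diagonal limit as $j\to\infty$ gives $y_i\in S(t_ie)$ with $\|y_i-y_{i+1}\|\le\kappa c^pt_i$ and $y_i\to a$.

Join the points $z_i:=y_i+\alpha t_ie$ by segments. On $[z_i,z_{i+1}]$ we have $\|F-t_ie\|\le t_i/2$. So this path tends to $a$ inside the open set $V_e$ on which $F$ is nonzero and makes an angle less than $\pi/3$ with $e$. Also $B(z_0,t_0/(2L))\subset V_e$. As $a$ varies, the points $z_0$ stay bounded, so the paths lie in finitely many components of $V_e$.

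Take three unit vectors at mutual angles $2\pi/3$. Their sets $V_e$ are disjoint. If $S(0)\cap B(0,r/2)$ were infinite, three of its points would be accessible from the same three disjoint domains. This would embed the graph $K_{3,3}$ in the plane, which is impossible. ∎

## 5. Hölder tilt-stability and Hölder metric regularity

For a local minimizer $\bar x$ of $f$ and $p>0$, consider the following statements.

(i) $\bar x$ is a tilt-stable $p$-order weak minimizer.

(ii) $\bar x$ is a tilt-stable $p$-order minimizer.

(iii) $\bar x$ is a stable $\frac{1+p}p$-order weak sharp minimizer.

(iv) $\bar x$ is a stable $\frac{1+p}p$-order sharp minimizer.

(v) $\partial f$ is $p$-order metrically regular at $\bar x$ for $0$.

(vi) $\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$.

(vii) For some closed ball $B$ about $\bar x$ on which $\bar x$ minimizes $f$, the conjugate $(f+\iota_B)^*$ has a $p$-Hölder derivative near $0$. Here $\iota_B$ is the indicator function of $B$.

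**Theorem ZN** ([17, Theorem 4.3]). *Statements* (i)–(iv) *are equivalent, and for the Clarke–Rockafellar subdifferential they follow from* (vi). *If $f$ is convex, all seven are equivalent, with $f^*$ as the conjugate in* (vii).

Our main result is the following.

**Theorem 5.1.** *Let $f$ be proper and lower semicontinuous on a Banach space $X$, and $q$-order prox-regular at a local minimizer $\bar x$ for some $q>1$. Let $p>0$. Then* (i)–(iv), (vi) *and* (vii) *are equivalent and imply* (v). *All seven statements are equivalent in each of the following cases:*

(a) *$X=\mathbb R^n$, $q=2$, and $f$ is $C^{m+1}$-tame at $\bar x$ for an integer $m\ge2$ with $mp>1-1/n$;*

(b) *$X=\mathbb R^n$, $q=2$, $f$ is $C^3$-tame at $\bar x$, and $\bar x$ is an isolated critical point;*

(c) *$pq>1$ and $\bar x$ is an isolated critical point;*

(d) *$X=\mathbb R^2$, $q=2$ and $p>1/2$.*

**Remark.** Case (a) applies for every $p>0$ to all $C^\infty$ functions on $\mathbb R^n$, and to all 2-order prox-regular sums of a $C^\infty$ function and a definable function.

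The convex case of Theorem ZN is contained in (c). Indeed, a convex function satisfies (1.3) for every $q$, and the argument of Step 3 in Theorem 3.1 shows that (v) makes its minimizer isolated.

**Proof of Theorem 5.1.** Statements (i)–(iv) are equivalent by Theorem ZN, and (vi) clearly implies (v).

(ii)⇔(vii). Put $g:=(f+\iota_B)^*$. Under (ii),
$$\langle e,M(v)\rangle\le g(v+e)-g(v)\le\langle e,M(v+e)\rangle$$
for small $v,e$, so $\nabla g=M$. Conversely, assume (vii), and let $x$ be an $\varepsilon$-minimizer of $f_v$ on $B$. Then $\langle e,x\rangle\le g(v+e)-g(v)+\varepsilon$, which gives $\|x-\nabla g(v)\|\le Lt^p+\varepsilon/t$ in $X^{**}$ for all small $t>0$. So every minimizing sequence converges to $\nabla g(v)$. This point therefore lies in $X$ and is the unique minimizer, which proves (ii).

(vi)⇒(ii). Let $M$ be the single-valued localization of $(\partial f)^{-1}$. By (2.3), it is $p$-Hölder near $0$, and $M(0)=0$.

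For small $r$ there is $\beta>0$ with $f\ge\beta$ on $\{r/4\le\|x\|\le r/2\}$. Otherwise Ekeland's principle would give $x_j\in B(0,r)$, bounded away from $0$, and $v_j\in\partial f(x_j)$ with $v_j\to0$. This contradicts $x_j=M(v_j)$.

Consequently, for small $v$, minimizing sequences of $f_v$ on $B[0,r/2]$ eventually lie in $B(0,r/4)$. Ekeland's principle provides such a sequence $x_j$ with $v_j\in\partial f(x_j)$ and $v_j\to v$. Then $x_j=M(v_j)\to M(v)$, and $M(v)$ is a minimizer by lower semicontinuity.

(ii)⇒(vi). Shrink the ball $B$ in (ii) so that $B\subset B(0,r)$. Choose $\delta'<\delta$ such that $M$ is defined near $B[0,\delta']$ and maps it into the interior of $B$. We show that $y=M(w)$ for every $(y,w)\in\Gamma$ close to $(0,0)$.

The function $\omega(v):=g(v)-\langle v,y\rangle+f(y)$ is nonnegative, and $\nabla\omega(v)=M(v)-y$. By (1.3) with $x=M(v)$,
$$0\le\omega(v)\le\langle v-w,\nabla\omega(v)\rangle+\rho\|\nabla\omega(v)\|^q. \tag{5.1}$$
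Let $s:=q/(q-1)$, and fix $c>0$ with $\rho c^{q-1}<1$. If $(y,w)$ is close enough to $(0,0)$, then $\|w\|<\delta'/2$ and, by (5.1), $\omega(w)<c(\delta'/2)^s/s$.

Apply Ekeland's principle with slope $\varepsilon$ to $\omega+c\|\cdot-w\|^s/s$ on $B[0,\delta']$, starting from $w$. The resulting point $v$ has value at most $\omega(w)$, so it is interior. With $t:=\|v-w\|$, variations in arbitrary directions and in the direction $w-v$ give
$$\|\nabla\omega(v)\|\le ct^{s-1}+\varepsilon,\qquad\langle v-w,\nabla\omega(v)\rangle\le-ct^s+\varepsilon t.$$
Thus (5.1) yields $ct^s\le\varepsilon t+\rho(ct^{s-1}+\varepsilon)^q$. Since $(s-1)q=s$ and $\rho c^{q-1}<1$, we get $t\to0$ as $\varepsilon\to0$. Hence $M(w)-y=\nabla\omega(w)=0$.

Conversely, $v\in\partial f(M(v))$ by Fermat's rule. So the graphs of $(\partial f)^{-1}$ and $M$ agree near the origin. Now (2.1) follows from (1.1): subgradients near $0$ are covered by this identity, and the others stay a fixed distance away from small $v$.

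(v)⇒(vi). Case (b) is Proposition 4.1, and case (c) is Corollary 3.1. Case (d) reduces to (c) by Proposition 4.2. In case (a), apply Lemma 4.1 with exponent $\min\{p,1\}$, which still satisfies (1.4). The origin is an isolated zero of $F$, by Theorem 4.1 if $n\ge2$ and by strict monotonicity if $n=1$. So $\bar x$ is an isolated critical point, and (b) applies. ∎

We finish with two examples. The first shows that the smoothness in (a) must grow linearly in $1/p$.

**Proposition 5.1.** *Let $k\ge4$ be real, and define $f$ on $\mathbb R^2$ by*
$$f(t,u):=|t|^k\big(2+e^u\cos(1/t)\big)\quad(t\ne0),\qquad f(0,u):=0.$$
*Then $f$ is $C^{1,1}$ near the origin, and it is $C^j$ whenever $2j<k$. The origin is a local minimizer. Statement* (v) *holds there for every $p\le1/(k+1)$, while the other six statements fail for every $p>0$.*

**Proof.** Off the line $t=0$, derivatives of order $j$ are $O(|t|^{k-2j})$. This gives the smoothness claims, and hence (1.3) with $q=2$. We have $f\ge0$ for $|u|\le1/2$, and $f=0$ on the line $t=0$. So the origin is a nonstrict local minimizer and (iv) fails. By Theorem 5.1, it remains only to prove (v) for $p=1/(k+1)$.

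For $v=(v_1,v_2)$ and $s>0$, define the complex number
$$Z_v(s):=v_2s^{-k}+i\big(v_1s^{2-k}-kv_2s^{1-k}-2ks\big).$$
Since
$$\nabla f(s,u)=\Big(s^{k-2}e^u\sin\tfrac1s+ks^{k-1}\big(2+e^u\cos\tfrac1s\big),\ \ s^ke^u\cos\tfrac1s\Big),$$
we have
$$\nabla f(s,u)=v\iff e^{u+i/s}=Z_v(s). \tag{5.2}$$
If $s_0\le1$ and $|Z_v(s_0)|\le3$, then $|v_2|\le3s_0^k$ and $|v_1|\le Cs_0^{k-2}$. Consequently
$$|Z_v'(s)|\le C/s_0\qquad\text{for }s_0/2\le s\le2s_0. \tag{5.3}$$

Let $(t,u)$ and $v$ be near the origin. Put $w:=\nabla f(t,u)$ and $d:=\|v-w\|$. We must solve $\nabla f=v$ within distance $Cd^{1/(k+1)}$ of $(t,u)$. We may assume $d>0$ and, by symmetry, $t\ge0$.

*Case 1: $d\le t^{k+1}$.* Put $\varepsilon:=dt^{-k}$, so that $\varepsilon\le\min\{t,d^{1/(k+1)}\}$. We have $Z_w(t)=e^{u+i/t}$ and $|Z_v(t)-Z_w(t)|\le C\varepsilon$. By (5.3), for $|s-t|\le\varepsilon t$ we can write
$$Z_v(s)=\exp\big(u+\alpha(s)+i(1/t+\beta(s))\big),$$
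with continuous real functions satisfying $|\alpha|,|\beta|\le C\varepsilon$. At $s=t(1\pm\varepsilon)$, the numbers $1/s-1/t$ have opposite signs and modulus at least $\varepsilon/(2t)>C\varepsilon$. So $1/s-1/t=\beta(s)$ for some $s$ between these points. By (5.2), $(s,u+\alpha(s))$ is a solution, and it lies within $C\varepsilon$ of $(t,u)$.

*Case 2: $\tau:=d^{1/(k+1)}>t$.* If $v=0$, take the point $(0,u)$. Otherwise $|Z_v(s)|\to\infty$ as $s\downarrow0$. Moreover $|v_2|\le C\tau^k$ and $|v_1|\le C\tau^{k-2}$. Hence $|Z_v(K\tau)|<e^{-1/2}\le e^u$ for a fixed large $K$ and all small $\tau$. So there is $s_0<K\tau$ with $|Z_v(s_0)|=e^u$.

Let $1/s$ run through $[1/s_0,1/s_0+3\pi]$. Then $|s-s_0|\le3\pi s_0^2$. By (5.3), $Z_v(s)=\exp(u+\alpha(s)+i\beta(s))$, where $|\alpha|\le Cs_0$ and the continuous function $\beta$ varies by less than $\pi$. Thus $1/s-\beta(s)\in2\pi\mathbb Z$ for some such $s$. By (5.2), $(s,u+\alpha(s))$ is a solution, and it lies within $C\tau$ of $(t,u)$. ∎

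Take $k=1/p-1$ and compare with Theorem 5.1(a). For $C^{m+1}$ functions on the plane with $m\ge2$, the implication (v)⇒(ii)
$$\text{holds if }\ m>\frac1{2p},\qquad\text{and fails in general if }\ m<\frac1{2p}-\frac32.$$
Adding squares of further variables gives the same counterexamples in every dimension $n\ge2$. The proposition also shows that isolation cannot be omitted in (b), and, with $k=4$, that (d) is false for $p\le1/5$. We do not know whether the exponent bounds in (a), (c) and (d) are exactly optimal.

Finally, prox-regularity cannot be dropped in any of the four cases. Let $D\subset\mathbb R^2$ be the union of the coordinate axes, and let $f(x):=\|x\|^2/2+\iota_D(x)$. This function is semialgebraic, and $0$ is its only critical point. For the limiting subdifferential,
$$(\partial f)^{-1}(w)=\{(w_1,0),(0,w_2)\}.$$
For the Clarke–Rockafellar subdifferential the origin is added to this set. In both cases (v) holds with $p=1$. However, the tilt $(\varepsilon,\varepsilon)$ has the two minimizers $(\varepsilon,0)$ and $(0,\varepsilon)$, so (i)–(iv) fail.
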